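\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\dsquare}{\mathop{\square}\displaylimits}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{reg}{Assumption REG}
\newtheorem*{tail}{Condition TAIL}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Risk Sharing among Many Agents with Mixed Risk Attitudes: Entropy Rates and a Gambling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
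\maketitle

\begin{abstract}
We study risk sharing among many agents whose distortion functions need not be concave or convex. Suppose that a bounded loss is divided into nonnegative shares among $n$ copies of each of finitely many types, that external randomization is available, and that the distortion functions satisfy a finite-order curvature condition. We prove that the inf-convolution approaches its large-market limit either exponentially fast or no faster than polynomially, and we determine which case occurs. In the first case, for losses with a density and under strict complementarity, the exact exponent is a Shannon entropy. For identical inverse S-shaped agents, every such loss falls in this case and strict complementarity is automatic. The optimal rate is then achieved by lotteries with geometrically decreasing stakes, and it cannot be achieved by treating the agents alike. We also consider signed allocations and arbitrary distortion functions. The largest number of agents who can each underweight some probability in a fixed interval $[\gamma,1-\gamma]\subset(0,1)$ by $\delta$, while the inf-convolution stays finite, is $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$.
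\end{abstract}

\section{Introduction}

Two extreme forms of dependence describe efficient risk sharing among agents with a common attitude toward risk. Risk-averse agents share comonotonically \citep{LM94}, and risk-seeking agents hand the whole risk to one randomly chosen member \citep{LLWW}. Actual pools contain both attitudes, often within one person: an agent with an inverse S-shaped distortion function \citep{TK92} is cautious about unlikely losses and willing to gamble on likely ones. We ask what such a pool can achieve, which allocations achieve it, and how many members it needs.

For distortion risk measures, the inf-convolution is known when all distortion functions are concave \citep{JST08}, all convex \citep{GRWb}, or all of Range-Value-at-Risk type \citep{ELW18}. \citet{GRWa} treat identical inverse S-shaped agents under a counter-monotonicity constraint. Our starting point is \citet{GRW25}, who reduce a market of risk-averse and risk-seeking agents to two representative agents. For two arbitrary distortion functions, they show that the inf-convolution over signed allocations is finite exactly when $h_1(p)+h_2(1-p)\ge1$ for all $p$. Over nonnegative allocations, they solve the two-agent problem for Bernoulli losses and for certain piecewise linear distortions. Markets with many agents and general distortion functions are left open.

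It is classical that large markets smooth out nonconvex preferences \citep{Starr69}. For identical agents and signed allocations, \citet{Wang16} identifies the limit of the inf-convolution, when finite, with the largest coherent risk measure below the common distortion risk measure. \citet{MW15} relate averages of many dependent risks to the convex order, and \citet{Mel25} studies convexification in risk sharing with a continuum of agents. Arguments based on averaging suggest an error that is polynomial in the number of agents. To our knowledge, exponential rates have not been obtained before.

Our main result (Theorem~\ref{th:main}) concerns $n$ copies of each of finitely many types, who divide a bounded loss $X$ into nonnegative shares using external randomization. The distortion functions may switch between concavity and convexity finitely many times, subject to Assumption REG below. The limit of the inf-convolution is the value of a linear program. We show that convergence is exponential if this program has a bounded solution, and no faster than polynomial otherwise. In the exponential case, for $X$ with a density, we bound the exponent from both sides by entropies. The two bounds coincide under strict complementarity, which holds for a dense set of such losses. For instance, if all agents have the same inverse S-shaped distortion $h$ satisfying REG and $X$ has a density, then
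\begin{equation}\label{eq:intro}
\dsquare_{i=1}^n\rho_h(X)=\min_{d>0}\left\{\rho_h((X-d)_+)+d\,h\!\left(\frac{\E[X\wedge d]}{d}\right)\right\}+\left(\theta^{\theta}(1-\theta)^{1-\theta}\right)^{n+o(n)},
\end{equation}
where $\theta=\E[X\mid X\le d]/d$ at a minimizing $d$. The reason for the entropy is that each agent wants a lottery with few outcomes and prescribed odds. The outcomes of these lotteries must together spell out the loss, much as digits do.

Our second result (Theorem~\ref{th:threshold}) concerns signed allocations and needs neither replication nor regularity. Fix $\gamma\in(0,1/2)$, and consider agents who each underweight some probability in $[\gamma,1-\gamma]$ by at least $\delta$. We determine, asymptotically as $\delta\downarrow0$, how many of them a market can contain before unbounded gambling rules out Pareto optima. The answer is $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$.

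Section~\ref{sec:2} sets up the model, and Section~\ref{sec:3} analyzes the limiting problem. Section~\ref{sec:4} proves the main theorem, which Section~\ref{sec:5} applies to inverse S-shaped agents. Section~\ref{sec:6} treats signed allocations, and Section~\ref{sec:7} concludes. Two combinatorial constructions are given in the appendices.

\section{Problem formulation}\label{sec:2}

We work on an atomless probability space $(\Omega,\mathcal F,\p)$ and write $[n]=\{1,\dots,n\}$. Losses belong to $\cX$, which is either $L^\infty$ or its nonnegative cone $L^+$. The set $\cX^\perp$ consists of those $X\in\cX$ that are independent of some uniform random variable. Let $\mathcal H$ be the set of increasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For increasing $h$ with $h(0)=0$, put
\[
\rho_h(Y)=\int_0^\infty h(\p(Y>y))\,\mathrm dy+\int_{-\infty}^0\big(h(\p(Y>y))-h(1)\big)\,\mathrm dy .
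\]
For $h\in\mathcal H$, this distortion risk measure is monotone, translation invariant, positively homogeneous and comonotonic additive. Concave $h$ represents risk aversion and convex $h$ represents risk seeking. An allocation of $X$ is a tuple in $\cX$ with sum $X$, and
\[
\dsquare_{i=1}^n\rho_{h_i}(X)=\inf\left\{\sum_{i=1}^n\rho_{h_i}(X_i):X_1,\dots,X_n\in\cX,\ \sum_{i=1}^nX_i=X\right\}.
\]
We call $\sum_i\rho_{h_i}(X_i)$ the cost of the allocation. An allocation of least cost is called optimal, and it is Pareto optimal. On $L^\infty$ the two notions coincide \citep[Proposition 1]{ELW18}.

Let $q_Y(u)=\inf\{y:\p(Y>y)\le u\}$ for $u\in[0,1)$. The \emph{layer measure} of $Y\in L^+$ is the measure $\nu_Y$ on $(0,1]$ with $\nu_Y((u,1])=q_Y(u)$. Every finite measure on $(0,1]$ arises in this way, and $\rho_h(Y)=\int h\,\mathrm d\nu_Y$. If $X\in\cX^\perp$, we can write $X=q_X(U)$ with $U$ uniform and still have a sequence of independent uniform variables that is independent of $U$. All randomizations below use this sequence.

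We will repeatedly use systematic sampling \citep{Madow49}.

\begin{lemma}\label{lem:sample}
Let $P_1,\dots,P_k$ be random variables in $[0,1]$, and let $V$ be a uniform variable independent of them. There are events $A_i$ with $\p(A_i)=\E[P_i]$ and $|\sum_i\one_{A_i}-\sum_iP_i|<1$.
\end{lemma}
\begin{proof}
Lay half-open intervals of lengths $P_1,\dots,P_k$ end to end. Let $A_i$ be the event that the $i$th interval meets $V+\Z$.
\end{proof}

\section{Problem reduction}\label{sec:3}

In Sections~\ref{sec:3}--\ref{sec:5} we take $\cX=L^+$. There are $m$ types $h_1,\dots,h_m\in\mathcal H$, not necessarily distinct, and $n$ agents of each type. Let $V_n(X)$ be the inf-convolution of these $mn$ agents, and put $h=\min_jh_j$. Throughout these sections we assume the following.

\begin{reg}
Each $h_j$ is continuous. There are a finite set $\mathcal Z\supseteq\{0,1\}$ and constants $c>0$, $r\ge2$ such that, on $[0,1]\setminus\mathcal Z$, each $h_j$ is $C^2$ and $|h_j''(p)|\ge c\dist(p,\mathcal Z)^{r-2}$.
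\end{reg}

The assumption holds for continuous functions that are analytic on $(0,1)$ and whose second derivative, in absolute value, is bounded below by a power of the distance near each endpoint. This covers nonlinear power distortions and the inverse S-shaped distortions of \citet{TK92} and \citet{Prelec98}. Kinks are allowed, but linear pieces are not. Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $f$ be affine with $f\le h_j$ on $[a,b]$. Under REG, the set $T=\{p\in[a,b]:f(p)=h_j(p)\}$ is finite, and
\begin{equation}\label{eq:growth}
h_j(p)-f(p)\ge c\dist(p,T\cup\{a,b\})^r,\qquad p\in[a,b].
\end{equation}
Indeed, on each side of a zero, $h_j-f$ is either strictly concave, and then grows linearly, or strictly convex, and then we integrate the bound on $h_j''$ twice.

Let $\mathcal G$ be the cone of continuous increasing concave functions on $[0,1]$ that vanish at $0$, and let $\cx$ denote the convex order. Consider the problems
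\begin{align}
\Psi(X)=&\inf\{\rho_h(Y):Y\in L^+,\ X\cx Y\},\tag{P}\\
&\sup\{\rho_g(X):g\in\mathcal G,\ g\le h\}.\tag{D}
\end{align}
For any allocation, $\sum_i\nu_{X_i}$ is the layer measure of the comonotonic sum of the shares, which is feasible in (P). Hence
\[
\Delta_n(X):=V_n(X)-\Psi(X)\ge0 .
\]

Put $G_Y(u)=\int_0^u(q_Y-q_X)=\int(p\wedge u)\,(\nu_Y-\nu_X)(\mathrm dp)$. Then $Y$ is feasible if and only if $G_Y\ge0$ and $G_Y(1)=0$. The \emph{zones} of a feasible $Y$ are the connected components of $\{G_Y>0\}$. They are the quantile version of the irreducible components of \citet{BJ16}. Every zone has positive $\nu_Y$-measure, since otherwise $G_Y$ would be convex on it and zero at both ends. The \emph{flats} of $g\in\mathcal G$ are the maximal open intervals on which $g$ is affine.

Part (i) of the next proposition is a variant, for nonnegative shares, of the duality behind the limit in \citet{Wang16}.

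\begin{proposition}\label{pr:dual}
Let $X\in L^+$.
\begin{enumerate}
\item[(i)] Problem (D) has a solution, and its value is $\Psi(X)$.
\item[(ii)] Feasible $Y$ and $g$ are both optimal if and only if $\nu_Y$ is concentrated on $\{g=h\}$ and $g$ is affine on every zone of $Y$.
\item[(iii)] A solution $Y$ of (P) has finitely many zones, and $q_Y$ takes finitely many values on each.
\item[(iv)] If $Y$ and $g$ are optimal and $X$ has a density, then $g=h$ on every open interval disjoint from the zones, and every flat contains a zone.
\end{enumerate}
\end{proposition}
\begin{proof}
Each $g\in\mathcal G$ can be written as $g(p)=\int_{(0,1]}(p\wedge u)\,\mu_g(\mathrm du)$, with $\mu_g=-g''$ on $(0,1)$. For feasible $Y$ and $g$,
\begin{equation}\label{eq:slack}
\rho_h(Y)-\rho_g(X)=\int(h-g)\,\mathrm d\nu_Y+\int G_Y\,\mathrm d\mu_g\ge0 .
\end{equation}

(i) For $K>\|X\|_\infty$, let $\nu$ range over the weakly compact set of measures on $[0,1]$ of mass at most $K$. The minimax theorem \citep{Sion58} gives
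\begin{equation}\label{eq:minimax}
\psi_K:=\min_\nu\sup_{g\in\mathcal G}\Big\{\rho_g(X)+\int(h-g)\,\mathrm d\nu\Big\}
=\sup_{g\in\mathcal G}\big\{\rho_g(X)-K\|(g-h)_+\|_\infty\big\}.
\end{equation}
Taking $\nu=\nu_X$ shows that $\psi_K$ is finite. Since $\mathcal G$ is a cone, a minimizing $\nu$ satisfies $\int g\,\mathrm d\nu\ge\rho_g(X)$ for all $g\in\mathcal G$, and $\psi_K=\int h\,\mathrm d\nu$. The variable $Y$ with layer measure $\nu|_{(0,1]}$ therefore has $G_Y\ge0$. Set $q_Y$ to zero beyond the point where its integral reaches $\E[X]$. We obtain a feasible $Y_K$ with
\begin{equation}\label{eq:YK}
\Psi(X)\le\rho_h(Y_K)\le\psi_K .
\end{equation}
Choose $g_K$ within $1/K$ of the last supremum in \eqref{eq:minimax}, and put $\varepsilon_K=\|(g_K-h)_+\|_\infty$. Since $\rho_{g_K}(X)\le\rho_h(X)+\varepsilon_K\|X\|_\infty$, we have $\varepsilon_K\to0$ as $K\to\infty$. By Helly's theorem, a subsequence converges pointwise to some $g\in\mathcal G$ with $g\le h$ and $\rho_g(X)\ge\Psi(X)$. Together with \eqref{eq:slack}, this proves (i).

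(ii) This follows from (i) and \eqref{eq:slack}.

(iii) On a zone $g$ is affine, so it meets $h$ at finitely many points, and these carry the restriction of $\nu_Y$ to the zone. In particular, each zone contains a point $t$ with $h_j(t)=g(t)$ for some $j$. As $t$ is a local minimum of $h_j-g$, either $t\in\mathcal Z$ or $h_j''(t)>0$. On an interval where $h_j''>0$, the nonnegative function $h_j-g$ is strictly convex and has at most one zero. Hence there are finitely many zones.

(iv) On such an interval $q_Y=q_X$ is strictly decreasing. The interval therefore lies in the support of $\nu_Y$, and $g=h$ on it. A flat contains only finitely many points of $\{g=h\}$, so it meets a zone. By maximality it contains that zone.
\end{proof}

Whether (P) always has a solution is decided by the attitudes toward very unlikely losses.

\begin{tail}
Among the types with the smallest slope $h_j'(0+)\in[0,\infty]$, at least one is concave near $0$.
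\end{tail}

\begin{proposition}\label{pr:tail}
Problem (P) has a solution for every $X\in L^+$ if TAIL holds. If TAIL fails, it has no solution for some Bernoulli loss.
\end{proposition}
\begin{proof}
Suppose that TAIL holds. Near $0$, the type it provides lies below all types that are convex there. So $h$ is strictly concave on some $[0,p_0]$. Choose $p_1\in(0,p_0)$ with $h'(p_1+)\ge h(p_0)/p_0$. Let $\hat h\in\mathcal G$ equal $h$ on $[0,p_1]$ and continue with slope $h'(p_1+)$.

Given $g\in\mathcal G$, put $\varepsilon=\|(g-h)_+\|_\infty$ and $\alpha=h(p_1)/(h(p_1)+\varepsilon)$. On $[p_1,1]$ we have $\alpha g\le h$. We also have $\alpha g\le\hat h$ there, because $h\le\hat h$ on $[p_1,p_0]$ and $\alpha g(p)\le p\,h(p_0)/p_0\le\hat h(p)$ for $p\ge p_0$. Thus $(\alpha g)\wedge\hat h$ is feasible in (D), and it is at least $\alpha g-\varepsilon\ge g-\varepsilon(1+1/h(p_1))$. By \eqref{eq:minimax}, $\psi_K\le\Psi(X)$ for large $K$. By \eqref{eq:YK}, $Y_K$ then solves (P).

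Suppose that TAIL fails. Then $\lambda=\min_jh_j'(0+)$ is finite. By REG and the concavity of $g$, there is $p_0>0$ such that
\begin{equation}\label{eq:notail}
h(p)\ge\lambda p+cp^r\ \text{ on }[0,p_0],\qquad g(p)\le\lambda p\ \text{ on }[0,1]\text{ for all feasible }g .
\end{equation}
If $X=\one_A$ with $\p(A)=p_0$, then $g(p)=\lambda(p\wedge p_0)$ solves (D). Since $g<h$ on $(0,1]$, a solution of (P) would have $\nu_Y=0$, which is impossible.
\end{proof}

\section{Nonnegative allocations}\label{sec:4}

Let $I$ be an open interval and $T$ a set with $T\cap I$ finite. The points of $T$ cut $I$ into pieces with relative lengths $\pi_s$, and we write $H(I,T)=-\sum_s\pi_s\log\pi_s$. Define
\begin{align*}
\underline\kappa(Y)&=\min_{I\text{ zone of }Y}\ \sum_{j=1}^mH\big(I,\{t:\nu_Y(\{t\})>0,\ h_j(t)=h(t)\}\big),\\
\overline\kappa(g)&=\min_{J\text{ flat of }g}\ \sum_{j=1}^mH\big(J,\{t:h_j(t)=g(t)\}\big),
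\end{align*}
with $\min\varnothing=\infty$ and $\log0=-\infty$. Solutions $Y$ of (P) and $g$ of (D) are \emph{strictly complementary} if the zones of $Y$ are exactly the flats of $g$, and every point of a zone at which $g=h$ is an atom of $\nu_Y$. In that case $\underline\kappa(Y)=\overline\kappa(g)$.

\begin{theorem}\label{th:main}
Suppose that REG holds, $\cX=L^+$ and $X\in\cX^\perp$. Then $\Delta_n(X)\to0$, and the following hold.
\begin{enumerate}
\item[(i)] If (P) has no solution, then $\Delta_n(X)\ge n^{-2r}$ for all large $n$.
\item[(ii)] If $Y$ solves (P), then
\[
\liminf_{n\to\infty}-\frac1n\log\Delta_n(X)\ge\underline\kappa(Y)>0 .
\]
\item[(iii)] If $Y$ solves (P), $g$ solves (D) and $X$ has a density, then
\[
\limsup_{n\to\infty}-\frac1n\log\Delta_n(X)\le\overline\kappa(g).
\]
If $Y$ and $g$ are also strictly complementary, the limit exists and equals $\underline\kappa(Y)$.
\end{enumerate}
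In particular, convergence is exponential for every $X\in\cX^\perp$ if and only if TAIL holds.
\end{theorem}
\begin{proof}
Parts (ii) and (iii) follow from Proposition~\ref{pr:dual} and Propositions~\ref{pr:upper} and~\ref{pr:lower} below. Randomized rounding to the grid $\varepsilon\Z$ turns any feasible $Y$ into a feasible variable with finitely many values, and raises $\rho_h$ by at most $\varepsilon$. Such a variable has finitely many zones, so Proposition~\ref{pr:upper} also gives $\Delta_n(X)\to0$.

(i) By Proposition~\ref{pr:tail}, TAIL fails, so \eqref{eq:notail} holds. Let $g$ solve (D). Suppose that, for infinitely many $n$, some allocation costs less than $\Psi(X)+n^{-2r}$. The measure $\nu_n=\sum_i\nu_{X_i}$ has mass at most $mn\|X\|_\infty$, and $\int(h-g)\,\mathrm d\nu_n\le n^{-2r}$ by \eqref{eq:slack}. Splitting at $p=n^{-2}$ and using \eqref{eq:notail}, we get
\[
\int_{(0,p_0)}p\,\nu_n(\mathrm dp)\le\frac{m\|X\|_\infty}{n}+Cn^{2(r-1)}n^{-2r}\longrightarrow0 .
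\]
The restrictions of $\nu_n$ to $[p_0,1]$ have mass at most $\E[X]/p_0$, so a subsequence converges weakly to some $\nu$. Along it, $\int(p\wedge u)\,\mathrm d\nu_n\to\int(p\wedge u)\,\mathrm d\nu$ for every $u$. Hence $\nu$ is the layer measure of a feasible variable, and $\int h\,\mathrm d\nu\le\Psi(X)$. This variable solves (P), a contradiction.

The last statement follows from (i), (ii) and Proposition~\ref{pr:tail}, since Bernoulli losses belong to $\cX^\perp$.
\end{proof}

TAIL holds in every market made of risk-averse and inverse S-shaped types that satisfy REG. It fails for the single risk-seeking type $h(p)=p^2$. In that case $V_n(X)=\rho_h(X)/n$ by Theorem 3 of \citet{GRWb}, in line with part (i).

\begin{remark}\label{rem:dense}
Strict complementarity holds for a dense subset of the losses in (iii). Given $X=q_X(U)$, $Y=q_Y(U)$ and $g$, let $Y'=\sum_t\one_{\{U<t\}}$, where $t$ runs over the points of the flats at which $g=h$. Let $X'$ be obtained by averaging $Y'$ over $\{U\in J\}$ for each flat $J$. For every $\varepsilon>0$, the loss $X+\varepsilon X'$ has a density and lies in $\cX^\perp$. Relative to it, the zones of $Y+\varepsilon Y'$ are the flats of $g$. By Proposition~\ref{pr:dual}(ii), $Y+\varepsilon Y'$ and $g$ are strictly complementary solutions.
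\end{remark}

\subsection{Constructing the allocations}

The difficulty is that each agent's lottery must have exactly the prescribed odds, while the lotteries add up to $X$ with exponential precision. The next lemma solves this problem for one digit of $X$, in a base that is as large as entropy permits. It is proved in Appendix~\ref{app:A}. The proof starts from the second-moment argument of the leftover hash lemma \citep{ILL89} and makes the conclusion exact for every residue.

\begin{lemma}\label{lem:hash}
Let $\pi$ be a law with full support on $\mathcal A=\{0,\dots,\ell-1\}$, $\ell\ge2$, with entropy $H$, and let $0<\varepsilon<H$. There are integers $N$ and $M$ with $e^{N(H-\varepsilon)}\le M<\ell^N$, maps $u_1,\dots,u_N:\mathcal A\to\Z/M\Z$ with $u_i(0)=0$, and $\sigma>0$ with the following property. For every $x\in\Z/M\Z$ and all laws $\pi_1,\dots,\pi_N$ on $\mathcal A$ within $\sigma$ of $\pi$, there is a random vector $\xi$ with $\xi_i\sim\pi_i$ and $\sum_iu_i(\xi_i)=x$.
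\end{lemma}

\begin{proposition}\label{pr:upper}
Let $X\in\cX^\perp$. Let $Y$ be feasible in (P) and have finitely many zones, on each of which $q_Y$ takes finitely many values. Then $\underline\kappa(Y)>0$, and for each $\kappa<\underline\kappa(Y)$ we have $V_n(X)\le\rho_h(Y)+e^{-\kappa n}$ for all large $n$.
\end{proposition}
\begin{proof}
Every zone contains an atom of $\nu_Y$, so $\underline\kappa(Y)>0$. Write $X=q_X(U)$. In Steps 1--5 we fix a zone $I=(a,b)$ and work conditionally on $\{U\in I\}$.

\emph{Step 1: Normalization.} Let $y_0=q_Y(b-)$ and $y_1=q_Y(a)$. Since $G_Y$ is positive on $I$ and zero at its ends, $y_0<q_X<y_1$ on $I$. Put
\[
U'=\frac{U-a}{b-a},\qquad X'=\frac{X-y_0}{y_1-y_0},\qquad Y'=\frac{q_Y(U)-y_0}{y_1-y_0}=\sum_{l=1}^kw_l\one_{\{U'<t_l\}},
\]
where the $t_l\in(0,1)$ are distinct, $w_l>0$ and $\sum_lw_l=1$. Then $0<X'<1$, $\E[X']=\E[Y']$, and
\begin{equation}\label{eq:strict}
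\E[(X'-y)_+]<\E[(Y'-y)_+],\qquad0<y<1 .
\end{equation}
To see this, write the left side as $\max_{v\in[0,1]}\E[(X'-y)\one_{\{U'<v\}}]$. If the maximum is attained in $(0,1)$, use $G_Y>0$. Otherwise it equals $(\E[Y']-y)_+$, and \eqref{eq:strict} holds because $Y'$ takes both values $0$ and $1$.

Call $t_l$ a \emph{level} of type $j$ if $h_j=h$ at $a+(b-a)t_l$. Each $t_l$ is a level of some type. An agent will receive nested events whose probabilities are levels of her type, and she will pay an integer stake on each event. Her \emph{symbol} is the number of her events that occur. If she uses all $\ell_j-1$ levels of type $j$, choosing her events amounts to choosing a symbol with a prescribed law $\pi^j$ on $\{0,\dots,\ell_j-1\}$. The entropies $H_j$ of these laws satisfy $\sum_jH_j\ge\underline\kappa(Y)$. Types without levels are not used in this zone.

\emph{Step 2: Blocks.} Fix a small $\varepsilon>0$ and apply Lemma~\ref{lem:hash} to each $\pi^j$, obtaining $N_j$ and $M_j$. Set aside a number of agents of each type that does not depend on $n$; they supply the unit, filler and large agents below. Divide the remaining agents of type $j$ into as many blocks of size $N_j$ as possible, and list all blocks in some order. Let $Q_s$ be the product of the moduli of the first $s$ blocks, with $Q_0=1$, and let $Q$ be the product of all of them. Then
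\begin{equation}\label{eq:Q}
Q\ge c\,e^{n(\underline\kappa(Y)-m\varepsilon)} .
\end{equation}

Put $\beta_j=M_j^{1/N_j}\in(1,\ell_j)$, and choose $\tau\in(0,1)$ with $(1+\tau)\beta_j\le\ell_j$ for all $j$. Number the block agents consecutively. Define $\alpha_1=\max_jM_j/\tau$, and $\alpha_{i+1}=\beta_j\alpha_i$ if agent $i$ has type $j$. If agent $i$ is in block $s$, then $\tau\alpha_i\ge\tau\alpha_1Q_{s-1}\ge Q_s$. We can therefore choose her $\ell_j-1$ integer stakes in $[\alpha_i,(1+\tau)\alpha_i]$ so that
\begin{equation}\label{eq:cong}
\text{her payment with symbol }\xi_i\ \equiv\ Q_{s-1}u_i(\xi_i)\pmod{Q_s},
\end{equation}
where $u_i$ is her map from Lemma~\ref{lem:hash}. Before the blocks, place $\lceil(1+\tau)\alpha_1\rceil$ \emph{unit} agents, each with one event, of level $t_1$, and stake $1$.

The stakes of the agents before agent $i$ total at least $(1+\tau)\alpha_i$. This follows by induction from $(1+\tau)\alpha_i+(\ell_j-1)\alpha_i\ge\ell_j\alpha_i\ge(1+\tau)\alpha_{i+1}$. So no stake of a block agent exceeds the total stake of her predecessors. Hence every integer from $0$ to the total stake is the sum of the payments for some choice of symbols. The total stake lies in $[Q,CQ]$, because the $\alpha_i$ grow geometrically.

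\emph{Step 3: Discretization.} Let $L$ be a large integer, to be fixed independently of $n$, and put $D=LQ$. In Steps 3--5, the constants $C$ do not depend on $L$ either. For each $l$, bring the total stake at level $t_l$ up to $\lfloor Dw_l\rfloor$ by adding one \emph{filler} agent with stake less than $Q$ and $L_l\ge1$ \emph{large} agents with stake $Q$. Each of these agents has one event, and $\sum_lL_l\le L$. Call the unit, block and filler agents \emph{small}, and let $W\le CQ$ be their total stake. Their payments still represent every integer in $[0,W]$. The total of all stakes is $D^*=\sum_l\lfloor Dw_l\rfloor=W+Q\sum_lL_l$.

There is an integer-valued $X^*$ with
\[
0\le X^*\le D^*,\qquad\E[X^*]=\sum_l\lfloor Dw_l\rfloor t_l,\qquad|X^*-DX'|\le C .
\]
Indeed, the mean of $D^*X'$ differs from the required one by at most $k$. Correct it by an affine contraction toward $0$ or $D^*$, and then apply randomized rounding.

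\emph{Step 4: Symbols of the small agents.} Let $S$ be the total payment of the small agents. On $\{X^*<W\}$ choose their symbols so that $S=X^*$. On $\{X^*>D^*-W\}$ choose them so that $S=X^*-(D^*-W)$. For large $L$ these two events are disjoint, and their union $E$ satisfies
\[
\p(E)\le\p\big(X'\wedge(1-X')\le C/L\big),
\]
which tends to $0$ as $L\to\infty$.

For the symbol $\xi_i$ to have its prescribed law $\pi_i$, its law given $E^c$ must be $(\pi_i-\p(\xi_i=\cdot\,,E))/\p(E^c)$. For large $L$, these are probability vectors within the tolerance of Lemma~\ref{lem:hash}, uniformly in $i$ and $n$. On $E^c$, first draw the unit and filler symbols independently with these laws. Then treat the blocks in order. Suppose that the part of $X^*$ left unpaid before block $s$ is $xQ_{s-1}$ for an integer $x$. Draw the symbols of block $s$ according to Lemma~\ref{lem:hash} for the residue of $x$. By \eqref{eq:cong}, the unpaid part becomes a multiple of $Q_s$.

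All small agents now have exactly their prescribed laws. Since $0\le S\le W$, the variable $Z=(X^*-S)/Q$ is an integer in $[0,\sum_lL_l]$, both on $E$ and on $E^c$. Moreover, $\E[Z]=\sum_lL_lt_l$.

\emph{Step 5: Events of the large agents.} Put $Z'=\sum_lL_l\one_{\{U'<t_l\}}$. We claim that $Z\cx Z'$ for large $L$. The function $y\mapsto\E[(Z-y)_+]$ is convex, while $y\mapsto\E[(Z'-y)_+]$ is affine between consecutive values of $Z'$. It suffices to compare them at those values. They agree at the two extreme values. At the others the inequality follows from \eqref{eq:strict}, because $|Z/L-X'|\le C/L$ and $|Z'/L-Y'|\le C/L$. We now fix $L$.

By \citet{Strassen65}, there is a coupling of the two laws with $\E[Z'\mid Z]=Z$. Taking conditional expectations of the indicators in $Z'$, we get functions $P_l$ with values in $[0,1]$ such that $\sum_lL_lP_l(Z)=Z$ and $\E[P_l(Z)]=t_l$. Apply Lemma~\ref{lem:sample} to $L_l$ copies of each $P_l(Z)$. The large agents receive events with the required probabilities, and exactly $Z$ of these occur. The payments of all agents therefore add up to $X^*$.

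\emph{Step 6: Assembling the zones.} Return to the original probability. For each zone $I=(a,b)$, multiply its stakes by $(y_1-y_0)/D$, and replace each of its events $A\subseteq\{U\in I\}$ by $A\cup\{U\le a\}$. The new event has as its probability an atom $t\in I$ of $\nu_Y$, and its holder's distortion function equals $h$ at $t$. The total stake at $t$ lies between $\nu_Y(\{t\})-C/D$ and $\nu_Y(\{t\})$.

Partition the part of $(0,1]$ outside the zones into Borel sets $B_j\subseteq\{h_j=h\}$. Let one agent of type $j$ also pay $\int_{B_j}\one_{\{U<t\}}\,\nu_Y(\mathrm dt)$. The events held by any one agent are nested up to null sets. By comonotonic additivity, the total cost is at most $\rho_h(Y)$.

Let $\hat X$ be the total payment. By \eqref{eq:Q}, all rounding errors together are at most $\eta=Ce^{-n(\underline\kappa(Y)-m\varepsilon)}$, and there are none if $Y$ has no zones. Up to these errors, on $\{U\in I\}$ the zone $I$ contributes $X-y_0$ and everything else contributes $\nu_Y([b,1])=y_0$. Outside the zones the total is $q_Y(U)$, which equals $X$ because $q_Y=q_X$ almost everywhere on $\{G_Y=0\}$. Thus $|\hat X-X|\le\eta$. Scale all shares down proportionally where $\hat X>X$, and add $(X-\hat X)_+$ to one share. This gives an allocation of $X$ with cost at most $\rho_h(Y)+\eta$. Since $\varepsilon$ was arbitrary, the proof is complete.
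\end{proof}

The stakes of successive agents of type $j$ differ by a factor of roughly $e^{H_j}$. The same relation between entropy and scale governs the absolute continuity of biased Bernoulli convolutions \citep{PS98}. There the digits are independent, whereas here their dependence is chosen to reproduce a given loss.

\subsection{A lower bound for all allocations}

We next show that a nearly optimal share must be nearly discrete on each flat. Call an allocation \emph{anonymous} if the joint law of $(X_i,X)$ depends only on the type of agent $i$.

\begin{proposition}\label{pr:lower}
Suppose that $X\in L^+$ has a density, (P) has a solution, and $g$ solves (D). Let $J$ be a flat of $g$, and put $\kappa=\sum_jH(J,\{h_j=g\})$. Then $\Delta_n(X)\ge e^{-\kappa n-o(n)}$. Moreover, for some $C$ and all large $n$, every anonymous allocation costs at least $\Psi(X)+n^{-C}$.
\end{proposition}
\begin{proof}
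Let $J=(a,b)$, and let $\lambda$ be the slope of $g$ on $J$. For small $s>0$,
\begin{equation}\label{eq:ends}
g(a)-g(a-s)\ge\lambda s+cs^r\ \text{ if }a>0,\qquad g(b+s)-g(b)\le\lambda s-cs^r\ \text{ if }b<1 .
\end{equation}
We prove the first inequality; the second is symmetric. By Proposition~\ref{pr:dual}, immediately to the left of $a$ either $g$ is affine or $g=h$. In the first case its slope there exceeds $\lambda$. In the second, some $h_j$ equals $g$ at a sequence of points increasing to $a$. This $h_j$ is concave to the left of $a$, since otherwise $h_j-g$ would have at most one zero there. Also $h_j(a)=g(a)$ and $h_j'(a-)=g'(a-)\ge\lambda$. So REG gives $g(a-s)\le h_j(a-s)\le g(a)-\lambda s-cs^r$.

Write $X=q_X(U)$, where $U$ is a function of $X$. Put $\Lambda=g'(U)$ and $E=\{U\in J\}$. Then $\E[\Lambda X]=\rho_g(X)=\Psi(X)$, and $\E[\Lambda\one_A]\le g(\p(A))$ for every event $A$. Hence
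\[
e_j(A):=h_j(\p(A))-\E[\Lambda\one_A]\ge(h_j-g)(\p(A))\ge0 .
\]
Consider an allocation with cost $\Psi(X)+\Delta$, and let $j(i)$ be the type of agent $i$. We have
\begin{equation}\label{eq:excess}
\Delta=\sum_i\int_0^\infty e_{j(i)}(\{X_i>x\})\,\mathrm dx .
\end{equation}

Let $T_j$ consist of $0$, $1$ and the $t\in(0,1)$ such that $h_j=g$ at $a+(b-a)t$. We claim that, for small $\varepsilon>0$,
\begin{equation}\label{eq:claim}
\dist(\p(A\mid E),T_j)\ge\varepsilon\quad\Longrightarrow\quad e_j(A)\ge c\varepsilon^r .
\end{equation}
Put $s=\varepsilon(b-a)/2$. Both $A\cap E$ and $E\setminus A$ have probability at least $s$. If $\p(\{U\le a\}\setminus A)\ge s$, exchange a part of $A\cap E$ of probability $s$ for an equally likely part of $\{U\le a\}\setminus A$. This preserves $\p(A)$ and, by \eqref{eq:ends}, raises $\E[\Lambda\one_A]$ by at least $cs^r$. Since $e_j\ge0$ at the new event, $e_j(A)\ge cs^r$. The case $\p(A\cap\{U\ge b\})\ge s$ is symmetric. In the remaining case, $\p(A)$ is within $s$ of $a+(b-a)\p(A\mid E)$, and \eqref{eq:growth} gives the claim.

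From now on we work conditionally on $E$ and take $\varepsilon=n^{-2}$. Let $q_i$ be the conditional version of $q_{X_i}$, and write $X_i=q_i(U_i)$ with $U_i$ uniform. If $t<t'$ are consecutive points of $T_{j(i)}$, then \eqref{eq:excess} and \eqref{eq:claim} give
\[
q_i(t+\varepsilon)-q_i(t'-\varepsilon)\le Cn^{2r}\Delta .
\]
Let $\xi_i$ be the cell of $[0,1]\setminus T_{j(i)}$ that contains $U_i$, and let $\pi_i$ be its law. Outside an event of probability $O(1/n)$, every $U_i$ is at distance at least $\varepsilon$ from $T_{j(i)}$. There, $X$ lies in an interval $K_\xi$ of length at most $Cn^{2r+1}\Delta$ that depends only on $\xi=(\xi_1,\dots,\xi_{mn})$.

Fix $\tau>0$. Whatever the dependence between the shares, the nonnegative variable $-\sum_i\log\pi_i(\xi_i)$ has mean $n\kappa$. By Markov's inequality, it is at most $n(\kappa+\tau)$ with probability at least $\tau/(\kappa+\tau)$. At most $e^{n(\kappa+\tau)}$ strings $\xi$ have this property. For large $n$, the union of their intervals therefore contains $X$ with probability at least $\tau/(2\kappa+2\tau)$. As $X$ has a density, this union has Lebesgue measure at least some $c_\tau>0$. Thus
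\[
Cn^{2r+1}\Delta\,e^{n(\kappa+\tau)}\ge c_\tau ,
\]
which proves the first statement.

In an anonymous allocation, $q_i$ depends only on the type. Then $K_\xi$ depends only on how many agents of each type fall in each cell. There are at most $n^C$ such intervals, and their union contains $X$ with probability $1-O(1/n)$. This proves the second statement.
\end{proof}

\section{Applications to inverse S-shaped agents}\label{sec:5}

We call $h$ inverse S-shaped if, for some $p_0\in(0,1)$, it is strictly concave on $[0,p_0]$ and strictly convex on $[p_0,1]$. For a pool of identical agents of this kind, all the conditions on (P) and (D) in Theorem~\ref{th:main} hold automatically.

\begin{corollary}\label{cor:inverse}
Let $h\in\mathcal H$ be inverse S-shaped and satisfy REG. Let $\cX=L^+$, and let $X\in\cX^\perp$ have a density. Then \eqref{eq:intro} holds, with $\theta\in(0,1)$. For all large $n$, no anonymous allocation is optimal.
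\end{corollary}
\begin{proof}
TAIL holds, so there are solutions $Y$ and $g$. A point of a flat at which $g=h$ must lie in $[p_0,1]$. On this interval $h-g$ is strictly convex and has at most one zero. So there is at most one zone. By Proposition~\ref{pr:dual}(iv) and the concavity of $g$, there is exactly one, it has the form $(a,1)$, and it is also the only flat. The measure $\nu_Y$ has a single atom $t$ in $(a,1)$, and none at $1$. Hence $Y$ and $g$ are strictly complementary.

For $d>0$, let $Y_d=(X-d)_++d\one_{\{V<X/d\}}$, where $V$ is uniform and independent of $X$. Since $\E[Y_d\mid X]=X$, this variable is feasible, and $\rho_h(Y_d)$ is the expression minimized in \eqref{eq:intro}. With $d=\nu_Y(\{t\})$, the function $q_Y$ equals $q_X$ on $(0,a)$, $d$ on $[a,t)$ and $0$ on $[t,1)$. Also $q_X<d$ on the zone and $\E[Y]=\E[X]$. So $Y$ has the law of $Y_d$, and the minimum in \eqref{eq:intro} is $\Psi(X)$.

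For any minimizing $d$, the variable $Y_d$ solves (P), so the above applies to it with $a=\p(X>d)$ and $t=\E[X\wedge d]/d$. Hence $(t-a)/(1-a)=\theta$, and Theorem~\ref{th:main}(iii) gives the rate. The last statement follows from Proposition~\ref{pr:lower}.
\end{proof}

Thus the loss above a threshold $d$ is shared comonotonically, and the loss below it is settled by lotteries. These lotteries have the same odds but very different stakes. When $\theta=1/2$ and the loss is uniform, they can be taken to be binary digits.

\begin{example}
Let $h(p)=3p-6p^2+4p^3$, and let $X$ be uniform on $[0,1]$. Let $g$ equal $h$ on $[0,1/4]$ and continue with slope $3/16$. Then $h(p)-g(p)=4(p-1/4)(p-5/8)^2$ on $[1/4,1]$. Proposition~\ref{pr:dual}(ii) shows that $d=3/4$ is optimal. Thus $\theta=1/2$ and $\Psi(X)=229/512$, while every comonotonic allocation costs $1/2$.

For $i<n$, let agent $i$ pay $2^{-i}d$ if $X\ge d$ or the $i$th binary digit of $X/d$ is $1$. Let agent $n$ pay the rest. The cost is $229/512+(27/256)2^{-n}$. By Proposition~\ref{pr:lower}, no sequence of allocations has a better exponent.
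\end{example}

\section{Allocations in the whole space}\label{sec:6}

We now take $\cX=L^\infty$ and allow arbitrary $h_1,\dots,h_n\in\mathcal H$. By positive homogeneity, the inf-convolution at $0$ is either $0$ or $-\infty$. Its value at $X$ differs from this by at most $\|X\|_\infty$. In the first case we call the market \emph{stable}, and constant splits of a sure amount are Pareto optimal. In the second case no $X$ has a Pareto-optimal allocation.

Theorem 2 of \citet{GRW25} states that two agents form a stable market exactly when $\sum_ih_i(p_i)\ge1$ for all probability vectors $(p_i)$. For three agents this condition is not sufficient. It holds if each $h_i$ equals $1/2$ on $(0,1)$. However, there are three events of probability $2/3$ whose indicators add up to $2$, and they cost only $3/2$.

Call an agent $(\gamma,\delta)$-\emph{speculative} if $h_i(p_i)\le p_i-\delta$ for some $p_i\in[\gamma,1-\gamma]$. Let $N_\gamma(\delta)$ be the largest number of such agents in a stable market. Bets with equal stakes and Lemma~\ref{lem:sample} give $N_\gamma(\delta)\le1/\delta$. Unequal stakes are far more effective, as the next proposition shows. It is proved in Appendix~\ref{app:B}.

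\begin{proposition}\label{pr:pool}
Fix $\gamma\in(0,1/2)$. There is a sequence $\eta_n=n^{-(1/2+o(1))n}$ with the following property. For all large $n$ and all $p_1,\dots,p_n\in[\gamma,1-\gamma]$, there are stakes $a_i\ge0$ with $\sum_ia_i\ge1$ and events with $\p(A_i)=p_i$ such that $\sum_ia_i(\one_{A_i}-p_i)\ge-\eta_n$.
\end{proposition}

\begin{theorem}\label{th:threshold}
For each fixed $\gamma\in(0,1/2)$,
\[
N_\gamma(\delta)=(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{as }\delta\downarrow0 .
\]
\end{theorem}
\begin{proof}
Suppose that a market contains $n$ speculative agents, where $n$ is large and $\eta_n<\delta$. Give them the shares $X_i=a_i(\one_{A_i}-p_i)$ from Proposition~\ref{pr:pool}, and give all other agents $0$. The cost is at most $-\delta$. Subtracting $\sum_iX_i$ from one share produces an allocation of $0$ with cost at most $\eta_n-\delta<0$. The market is not stable, and the upper bound follows.

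For the lower bound, let $\delta<1/2-\gamma$. Let $h\in\mathcal H$ equal $1/2$ on $(0,1/2+\delta]$ and $1$ on $(1/2+\delta,1]$. This agent is speculative, and $\rho_h(Y)=\frac12q_Y(0)+\frac12q_Y(1/2+\delta)$. Suppose that $n$ such agents have an allocation of $0$ with negative cost. Put
\[
v_i=q_{X_i}(1/2+\delta),\qquad a_i=q_{X_i}(0)-v_i,\qquad A_i=\{X_i>v_i\}.
\]
Then $\p(A_i)\le1/2+\delta$ and $X_i\le v_i+a_i\one_{A_i}$. Hence $\sum_ia_i\one_{A_i}\ge-\sum_iv_i>\frac12\sum_ia_i$, and in particular $\sum_ia_i>0$. Let $F\subseteq\{0,1\}^n$ be the support of $(\one_{A_1},\dots,\one_{A_n})$. The linear program
\[
\max\Big\{t:\ w\ge0,\ \sum_iw_i=1,\ w\cdot\xi\ge t\text{ for all }\xi\in F\Big\}
\]
has its value in $(1/2,1/2+\delta]$, where the upper estimate follows by taking expectations. An optimal vertex solves a nonsingular system of order $n+1$ with coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the value is a rational number with denominator at most $(n+1)^{(n+1)/2}$. Thus $2\delta\ge(n+1)^{-(n+1)/2}$. Whenever this inequality fails, the market is stable, and the lower bound follows.
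\end{proof}

The upper bound holds however risk averse the other participants are. The restriction $\gamma>0$ is needed. Value-at-Risk at level $\delta$ underweights the probability $\delta$ by $\delta$, and $n$ such agents form a stable market as long as $n\delta<1$ \citep[Corollary 2]{ELW18}.

\section{Conclusion}\label{sec:7}

For replicated types satisfying REG, the cost of sharing a bounded pure loss with external randomization converges exponentially fast exactly when the limiting problem has a bounded solution. For losses with a density, and under strict complementarity, the exponent is the total entropy of the lotteries held by one agent of each type, in the zone where this total is smallest (Theorem~\ref{th:main}). With signed allocations, lotteries with unequal stakes instead allow a very small number of speculative agents to destabilize any market (Theorem~\ref{th:threshold}).

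We have not determined the exact exponent when strict complementarity fails, the exact rate for losses without a density, or the exact rate in Theorem~\ref{th:main}(i).

\appendix

\section{Proof of Lemma \ref{lem:hash}}\label{app:A}

Call $F\subseteq\mathcal A^N$ \emph{flexible} if every $N$-tuple of laws sufficiently close to $(\pi,\dots,\pi)$ is the tuple of marginals of a law on $F$. Put $\pi_*=\min_s\pi(s)$ and $\tau_N=\pi_*^2/(2\ell N)$, and let $\pi^N$ be the product law.

\emph{Step 1: A criterion.} Suppose that $F$ carries a law $\mu$ whose one- and two-dimensional marginals are entrywise within $\tau_N$ of those of $\pi^N$. We claim that $F$ is flexible. Otherwise, a separating hyperplane gives functions $\phi_i$ with $\pi$-mean zero and $\max_{i,s}|\phi_i(s)|=1$ such that $\sum_i\phi_i(\xi_i)\ge0$ on $F$. Since the means vanish, $\phi_i(s)\le-\pi_*$ for some $i$ and $s$. Then
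\[
0\le\E_\mu\Big[\one_{\{\xi_i=s\}}\sum_j\phi_j(\xi_j)\Big]\le-\pi_*^2+\ell N\tau_N<0,
\]
a contradiction.

\emph{Step 2: Most residues.} Let $N$ be large, and let $M$ be a prime between $e^{N(H-\varepsilon/2)}$ and twice this number. Let $\mathcal T$ be the set of strings with $\pi^N(\xi)\le e^{-N(H-\varepsilon/4)}$. By Hoeffding's inequality, $\pi^N(\mathcal T^c)$ is exponentially small. Choose all values $u_i(s)$ independently and uniformly in $\Z/M\Z$. The sums $u(\xi)=\sum_iu_i(\xi_i)$ are then uniform and pairwise independent. For a residue $x$ and $B\subseteq\mathcal A^N$, the random number
\[
\mu_x(B)=M\,\pi^N(B\cap\mathcal T\cap\{u=x\})
\]
has mean $\pi^N(B\cap\mathcal T)$ and variance at most $M\max_{\mathcal T}\pi^N\le2e^{-N\varepsilon/4}$.

Apply Chebyshev's inequality to the $O(N^2)$ sets $B$ obtained by fixing at most two coordinates. Except with probability $O(N^4e^{-N\varepsilon/4})$, they all satisfy $|\mu_x(B)-\pi^N(B)|\le\tau_N/4$. In that case the normalization of $\mu_x$ meets the criterion, and $\{u=x\}$ is flexible. For large $N$, we can therefore fix $u$ so that the set $\mathcal B$ of residues with an inflexible fiber has at most $Me^{-N\varepsilon/5}$ elements.

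\emph{Step 3: All residues.} Fix an integer $k>5H/\varepsilon$, and then an integer $N'$ with $2^k(1-\pi_*)^{N'}\le\tau_{N'}$. Neither depends on $N$. Choose a random map $u'$ on $\mathcal A^{N'}$ as in Step 2. Identify each $\zeta\in\mathcal A^{N'}$ with its incidence vector in $\{0,1\}^{\ell N'}$. Strings that are linearly independent over $\Z/M\Z$ have independent uniform images under $u'$.

Consider the event that, for some $x$, there are $k$ linearly independent strings with $x-u'(\zeta)\in\mathcal B$. Its probability is at most $M\ell^{kN'}e^{-kN\varepsilon/5}$, which is less than $1$ for large $N$. Fix $u'$ outside this event. A subspace of dimension less than $k$ contains fewer than $2^k$ zero-one vectors, since its elements are determined by fewer than $k$ coordinates. So, for every $x$, the set $F_x=\{\zeta:x-u'(\zeta)\notin\mathcal B\}$ has $\pi^{N'}$-measure at least $1-\tau_{N'}$. Step 1, applied to $\pi^{N'}(\cdot\mid F_x)$, shows that $F_x$ is flexible.

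Given $x$ and marginals close to $\pi$, first draw $\zeta\in F_x$ with the required marginals. Given $\zeta$, draw $\xi$ in the flexible set $\{u=x-u'(\zeta)\}$ with the required marginals. Finitely many sets are involved, so one tolerance $\sigma$ serves for all. For large $N$ we have $e^{(N+N')(H-\varepsilon)}\le M<\ell^{N+N'}$. Finally, subtracting from each map its value at $0$ only permutes the residues. The lemma holds with length $N+N'$. \qed

\section{Proof of Proposition \ref{pr:pool}}\label{app:B}

The use of Hadamard matrices to reach the scale $n^{n/2}$ with zero-one equations goes back to \citet{Hastad94} and \citet{AV97}. Here the solutions must also carry a law with arbitrary prescribed marginals. Only the joint law of the events matters, so we may randomize freely.

\emph{Step 1: Halving.} Let $L=\lceil2/\gamma\rceil$, and let $R$ have mean zero with $|R|\le2w$. For any $L$ agents, Lemma~\ref{lem:sample} with $P_i=p_i+R/(wL)$ gives events with $\p(A_i)=p_i$ and $|R-w\sum_i(\one_{A_i}-p_i)|<w$. The remainder again has mean zero, so we can iterate. Put $s=\lceil2\log_2n\rceil$. If $|R|\le2^t$ for an integer $0\le t\le s$, then a group with $L$ agents at each of the stakes $2^{t-1},2^{t-2},\dots,2^{-s}$ achieves
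\begin{equation}\label{eq:halve}
\Big|R-\sum_ia_i(\one_{A_i}-p_i)\Big|<2^{-s}.
\end{equation}
In particular, take $t=0$ and $R=\one_E-\p(E)$, where $\p(E)\equiv\sum_ia_ip_i$ modulo $2^{-s}$. The remainder is then a multiple of $2^{-s}$, and so it is zero. We say that the group \emph{reproduces} $E$.

\emph{Step 2: Core stakes.} Divide $[\gamma,1-\gamma]$ into at most $n^{3/4}$ bins of width at most $n^{-3/4}$, and sort the agents into bins by $p_i$. Designate one \emph{closing} agent in each nonempty bin. A Hadamard matrix of order $k+1$ exists for every prime $k\equiv3\pmod4$ \citep{Paley33}. By the prime number theorem for arithmetic progressions, we can take $k=(1/2-o(1))n$ with $2k\le n-2n^{3/4}$. Choose $2k$ further agents as the \emph{core}. At least $n^{3/4}$ agents remain.

Put $b=(k+1)/4$. Normalize the Hadamard matrix, delete its first row and column, and replace $+1$ by $0$ and $-1$ by $1$. The resulting matrix $B$ satisfies $B^\top B=b(I+\one\one^\top)$. Define
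\[
x_j=-b^{-j}\quad(j<k),\qquad x_k=-\sum_{j<k}x_j,\qquad y=-Bx .
\]
Then $B^\top y=-bx$. Modulo $1$, we have $bx_1\equiv0$, $bx_j\equiv x_{j-1}$ for $1<j<k$, and $bx_k\equiv x_{k-1}+x_k$. Thus $bx\equiv Sx$ for a zero-one matrix $S$ of operator norm $\sqrt2$, and
\[
\mathsf M\binom xy\equiv0\pmod1,\qquad\text{where }\mathsf M=\begin{pmatrix}B&I\\S&B^\top\end{pmatrix}.
\]
The smallest singular value of $\mathsf M$ is at least $\sqrt b-\sqrt2$. Give the core agents the fractional parts of the entries of $(x,y)$ as stakes. Give each closing agent the stake in $[0,1)$ that makes the total of her bin an integer.

From now on, vectors are indexed by the core and closing agents. Let $z$ be the vector of their stakes, and let $F$ be the set of zero-one vectors $\xi$ with $z\cdot\xi\in\Z$. This set contains the rows of $\mathsf M$, padded with zeros, and the indicators of all unions of bins. It is closed under $\xi\mapsto\one-\xi$.

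\emph{Step 3: Marginals.} We claim that, for large $n$, every $p'$ with $\|p'-p\|_\infty\le n^{-3/4}$ lies in the convex hull of $F$. Let $\bar p$ be constant on bins and agree with $p'$ at the closing agents. Then $p'-\bar p$ is supported on the core and has Euclidean norm at most $3n^{-1/4}$. It is a linear combination of the rows of $\mathsf M$, with coefficients $c_j$ satisfying
\[
\|c\|_1\le\frac{\sqrt n\cdot3n^{-1/4}}{\sqrt b-\sqrt2}=O(n^{-1/4}).
\]
Let $\xi^j\in F$ be the $j$th row if $c_j\ge0$, and its complement otherwise. With $c_-=\sum_j\max(-c_j,0)$,
\[
p'=\sum_j|c_j|\xi^j+(\bar p-c_-\one).
\]
The last vector is constant on bins, with entries in $[0,1-\|c\|_1]$. It is therefore $1-\|c\|_1$ times a convex combination of indicators of unions of bins. This proves the claim.

\emph{Step 4: Adjusting the mean.} Put $\ell=\lceil\log_2b\rceil$ and $\beta=b^{1/\ell}\le2$. From the remaining agents, form $2\ell$ groups as in Step 1 with $t=0$, and a final group with $t=s$. This uses $O(\log^2n)$ agents. Since $1/(bn)\ge2^{-s}$, the first groups can reproduce disjoint events $E_1,\dots,E_{2\ell}$ with probabilities
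\[
\pi_\alpha\in\big[\beta^{-\lceil\alpha/2\rceil}/n,\ 2\beta^{-\lceil\alpha/2\rceil}/n\big].
\]
For sets $D_\alpha\subseteq[k-1]$ to be chosen, multiply the stakes of group $\alpha$ by $u_\alpha=\sum_{j\in D_\alpha}b^{-j}$.

We now define the vector $\xi$ of indicators of the core and closing agents. On $E_\alpha$, let $\xi$ select exactly the agents corresponding to $x_j$, $j\in D_\alpha$. Elsewhere draw $\xi\in F$ so that $\E[\xi]=p$ overall. This is possible by Step 3, because $\sum_\alpha\pi_\alpha=O(n^{-1}\log n)$. The variable $T=z\cdot\xi+\sum_\alpha u_\alpha\one_{E_\alpha}$ is an integer in $[0,n]$; on $E_\alpha$ it equals $|D_\alpha|$. The sum of $a_i(\one_{A_i}-p_i)$ over the agents treated so far is $T-\E[T]$, and
\[
\E[T]=z\cdot p+\sum_\alpha\sum_{j\in D_\alpha}\pi_\alpha b^{-j}.
\]

The numbers $\pi_\alpha b^{-j}$ come in pairs indexed by the integers $v\in(\ell,\ell k]$, and pair $v$ lies in $[\beta^{-v}/n,2\beta^{-v}/n]$. Put $\eta_n=2b^{-k}/n=n^{-(1/2+o(1))n}$. Since $\beta\le2$,
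\[
2\beta^{-v}/n\le\eta_n+\sum_{v<v'\le\ell k}2\beta^{-v'}/n .
\]
So each number is at most $\eta_n$ plus the sum of all later pairs. By induction, consecutive subset sums differ by at most $\eta_n$. The full sum is at least $1/(bn)\ge2^{-s}$. Let $\mu=\sum a_ip_i$ over the final group. We can therefore choose the sets $D_\alpha$ so that $\E[T]+\mu\in\eta+2^{-s}\Z$ for some $\eta\in[0,\eta_n]$.

\emph{Step 5: Conclusion.} Apply \eqref{eq:halve} to the final group with $R=\E[T]-T$. The remainder $R'$ lies in $\eta+2^{-s}\Z$ and is less than $2^{-s}$, so $R'\le\eta$. Give stake $0$ to all unused agents. Summing over all agents,
\[
\sum_ia_i(\one_{A_i}-p_i)=(T-\E[T])+(R-R')=-R'\ge-\eta_n .
\]
The final group alone has total stake at least $1$. \qed

\end{document}
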